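\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\eps}{\varepsilon}
\newcommand{\out}{\mathrm{out}}
\newcommand{\inn}{\mathrm{in}}
\newcommand{\err}{\mathrm{err}}

\begin{document}
\title{Trading Seats for Cost in Fair Minimum Representation Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In minimum representation fair clustering, $n$ points are split into $K$ clusters and each group $g$ must make up an $\alpha$ fraction of at least $\beta_g$ of them, which we call its seats. Lawless and G\"unl\"uk proved that finding a fair assignment to fixed centers is NP-complete, and gave a $k$-means heuristic with no bound on its cost. We determine, up to a factor $O(\log^2K)$, how well the cost can be approximated when the number of groups is fixed and each group may fall $\eps K$ seats short. For every rational $\alpha\in(0,1)$, approximation within a factor $\Omega(1/\eps)$ is NP-hard with a constant number of groups, even if every cluster may also miss the threshold by $n^{0.99}$ points. Conversely, a randomized polynomial-time algorithm keeps the exact threshold, uses exactly $K$ clusters, and has ratio $O(\min\{\eps^{-1}\log^2K,\ \eps^{-3}\log^2(2/\eps)\})$. This is a constant for every fixed $\eps$. We also show that, for disjoint groups, feasibility is NP-complete for every rational $\alpha\le1/2$ and polynomial for every $\alpha>1/2$.
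\end{abstract}

\section{Introduction}

When clusters act as constituencies, what matters to a group is how many of them it can win. Lawless and G\"unl\"uk \cite{LG23} captured this in \emph{minimum representation fairness}, which asks that each group reach a threshold $\alpha$ in a prescribed number of clusters. Their main theorem \cite[Theorem 2.1]{LG23} says that finding a fair assignment to fixed centers is NP-complete. Their algorithm, MiniReL, therefore solves an integer program in every iteration, and is guaranteed only to reach a local optimum.

That theorem leaves much room for efficient algorithms. Its proof uses a growing number of groups, the threshold $\alpha=1/n$, and restrictions on which clusters may represent which groups. It says nothing about a few groups and a majority threshold, about approximating the cost, or about nearly fair solutions.

There are two natural ways to be nearly fair. A cluster could be allowed to miss the threshold by a few points, or a group could be allowed to win slightly fewer clusters. The first is the usual relaxation in fair clustering, and for proportional fairness it yields constant-factor approximations. We show that for minimum representation it does not. The second relaxation does yield a constant factor, and we give nearly matching bounds on the trade-off between lost clusters and cost.

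\subsection{Minimum Representation Fair Clustering Problem}

The input is a multiset $\mathcal X$ of $n$ points in $\mathbb Q^m$, possibly overlapping groups $X_g\subseteq\mathcal X$ for $g\in\mathcal G$, a number $K\le n$, a rational threshold $\alpha\in(0,1]$, and integer quotas $\beta_g\ge0$. A \emph{clustering} is a partition of $\mathcal X$ into nonempty clusters $C_1,\dots,C_K$ with centers $c_1,\dots,c_K$. Its cost is
$$\sum_{k=1}^K\sum_{x\in C_k}\|x-c_k\|^2 .$$

\begin{definition}[Minimum representation fairness \cite{LG23}]
Group $g$ is $\alpha$-represented, or \emph{holds a seat}, in a cluster $C$ if $|C\cap X_g|\ge\alpha|C|$. A clustering is \emph{fair} if every group $g$ holds at least $\beta_g$ seats.
\end{definition}

An instance is \emph{feasible} if it has a fair clustering. The \emph{fair $k$-means problem} asks for a cheapest one, whose cost we denote by $\OPT$. The \emph{fair assignment problem} is the same problem with the centers given. The formulation in \cite{LG23} also has optional bounds on cluster sizes and an optional list of permitted group--cluster pairs. Our hardness results need neither, and our algorithms are for the problem without them.

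\begin{definition}[Relaxed fairness]
A clustering is \emph{$(s,\delta)$-fair} if, for every group $g$, at least $\beta_g-s$ clusters $C$ satisfy $|C\cap X_g|\ge\alpha|C|-\delta$.
\end{definition}

In an $(\eps K,0)$-fair clustering every seat meets the true threshold, and each group's share of the $K$ clusters is at most $\eps$ below its target.

\subsection{Related Work}

The closest work is the extended version \cite{LG24} of \cite{LG23}. It shows that assignment remains NP-hard once it has been decided which group holds which seat, and solves that subproblem in polynomial time with a small additive violation $\delta$. The seats themselves are chosen by an integer program or a heuristic. It also shows that assigning points fairly to optimal unconstrained centers can be arbitrarily bad. We know of no earlier polynomial-time approximation guarantee for the full problem.

Proportional fairness \cite{CKLV} imposes the same constraint on every cluster. With a small additive violation it admits constant-factor approximations \cite{Bera,Bercea}, also for overlapping groups \cite{Bera}. Without violation, Dai, Makarychev and Vakilian \cite{DMV} obtain ratio $O(\log K)$ for $k$-median with a fixed number of groups, and Vakilian \cite{Vak} obtains $O(K\log K)$ for pairwise fair $k$-means. Pairwise fair $k$-median is hard to approximate within a polynomial factor when there are unboundedly many overlapping groups and no violation is allowed \cite{Band}.

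Our algorithm borrows several ideas. Moving the points to $K$ locations and running a dynamic program over group counts on a random tree is the approach of \cite{DMV}. We use it only inside small cells, which we join by a linear program. Local configuration programs of this kind were used for capacitated $k$-median \cite{Li,DL}. The cells come from the random partition of \cite{CKR}, applied at a nearest-neighbor scale as in \cite{ABN}. Our hubs form a density net \cite{CDG}, and the random choice of scale is a shifting argument in the spirit of \cite{Baker}.

\subsection{Main Contributions}

\begin{itemize}
\item We strengthen the NP-hardness of fair assignment to an $\Omega(1/\eps)$ approximation lower bound that holds against $(\eps K,n^{1-\eta})$-fair solutions, for any fixed $\eta>0$. It applies to every fixed rational $\alpha\in(0,1)$ with a constant number of groups, which is three when $\alpha=1/2$ (Theorem \ref{thm:hard}).
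\item For disjoint groups, we show that the complexity of feasibility changes exactly at $\alpha=1/2$ (Theorem \ref{thm:feas}).
\item We give a constant-factor approximation for fair $k$-means that returns an $(\eps K,0)$-fair clustering. The algorithm remains polynomial when $\eps$ shrinks with $K$, and its ratio is within $O(\log^2K)$ of the lower bound (Theorem \ref{thm:alg}).
\end{itemize}

Section \ref{sec:hard} states the hardness results and Section \ref{sec:alg} presents the algorithm. The longer proofs are in the appendices.

\section{Hardness of Fair Assignment}\label{sec:hard}

Our first theorem shows that the problem stays hard on feasible instances, even if an algorithm may move the centers and use both relaxations at once (see Appendix \ref{app:hard} for the proof).

\begin{theorem}\label{thm:hard}
For every rational $\alpha=p/q\in(0,1)$ there is a constant $c_0>0$ with the following property. Fix $\eta\in(0,1)$, and let $\eps$ be either a constant in $(0,c_0]$ or $K^{-a}$ for a constant $a\in(0,1)$. Given a feasible instance with $q+1$ groups, $K$ centers and a number $\Gamma>0$, it is NP-hard to distinguish between the following cases.
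\begin{itemize}
\item[] \textsc{Yes}: some fair assignment to the given centers costs at most $\Gamma$.
\item[] \textsc{No}: every $(\eps K,n^{1-\eta})$-fair clustering, with any centers, costs more than $c_0\Gamma/\eps$.
\end{itemize}
\end{theorem}

The theorem applies to both fair assignment and fair $k$-means. In particular, if the quotas must be met in full, then for every $a<1$ a $K^a$-approximation is NP-hard, even with additive violation $n^{1-\eta}$.

The reduction exploits squared distances. Shifting one point forward at each of $L$ consecutive sites costs $O(L)$, whereas moving a single point the whole way costs $\Omega(L^2)$. We build a network of such paths with junctions that can be crossed freely in one direction, and at the price of a seat in the other.

\subsection{Feasibility for Disjoint Groups}

Both Theorem \ref{thm:hard} and the reduction in \cite{LG23} use overlapping groups. With a single sensitive feature, the complexity of feasibility depends only on whether two groups can hold a seat in the same cluster (see Appendix \ref{app:feas}).

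\begin{theorem}\label{thm:feas}
Suppose that the groups partition $\mathcal X$ and that their number is part of the input. Deciding feasibility is NP-complete for every fixed rational $\alpha\in(0,1/2]$, and takes polynomial time for $\alpha>1/2$.
\end{theorem}

\section{Approximating Fair $k$-Means}\label{sec:alg}

In this section the number $\ell$ of groups is fixed. Hidden constants and the exponent of the running time depend only on $\ell$. In particular, $\alpha$ and $s$ are part of the input.

\begin{theorem}\label{thm:alg}
There is a randomized polynomial-time algorithm that, given a feasible instance and an integer $0\le s<K$, returns with probability at least $1/2$ an $(s,0)$-fair clustering of cost
$$O\big(\theta\cdot\min\{\log 2K,\ \theta\log2\theta\}^2\big)\cdot\OPT,\qquad\text{where }\theta=\frac K{s+1}.$$
\end{theorem}

Taking $s=\lfloor\eps K\rfloor$ gives $\theta<1/\eps$ and the ratio stated in the abstract. Repetition makes the failure probability as small as desired. For fixed $\eps$, it is enough to bound the number of sensitive features.

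\begin{corollary}
Fix $\alpha$, $\eps\in(0,1)$ and an integer $f$. On feasible instances with any number of groups, in which each point lies in at most $f$ groups, an $(\eps K,0)$-fair clustering of cost $O_{\alpha,\eps,f}(1)\cdot\OPT$ can be found in randomized polynomial time.
\end{corollary}
\begin{proof}
A cluster provides at most $f/\alpha$ seats, so $\sum_g\beta_g\le fK/\alpha$. Drop the constraints of groups with $\beta_g\le\eps K$, which cannot increase $\OPT$. At most $f/(\alpha\eps)$ groups remain, and Theorem \ref{thm:alg} applies.
\end{proof}

We now describe the algorithm. It is analyzed in Appendix \ref{app:alg}.

\subsection{Starting from Unconstrained Centers}

The \emph{type} of a point is the set of groups containing it, so there are $T=2^\ell$ types. The \emph{profile} of a set of points is the vector in $\mathbb Z_{\ge0}^T$ of its type counts. The profile of a cluster determines who holds a seat in it.

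Run a polynomial-time constant-factor approximation for unconstrained $k$-means, such as \cite{Kanungo}. Let $V$ be the set of its at most $K$ centers, which we call \emph{locations}, and let $\nu(x)$ be a location nearest to $x$. Then
\begin{equation}\label{eq:start}
\sum_{x\in\mathcal X}\|x-\nu(x)\|^2=O(\OPT).
\end{equation}
Let $b(v)$ be the profile of $\{x\in\mathcal X:\nu(x)=v\}$, and write $d(u,v)=\|u-v\|$. A location may host any number of clusters, including none. This avoids the bad example in \cite{LG24}, where every unconstrained center is used exactly once.

\subsection{Cells and Hubs}

We partition $V$ into \emph{cells}. Each cell $J$ carries an ultrametric $\rho\ge d$ and is assigned a \emph{hub} $h(J)\in V$. We write $h(v)=h(J)$ for $v\in J$. Points travel between different cells through their hubs, so the \emph{price} of moving a point from $u$ to $v$ is
$$\pi(u,v)=\begin{cases}\rho(u,v)^2&\text{if $u,v$ share a cell,}\\ d(u,h(u))^2+d(h(u),h(v))^2+d(h(v),v)^2&\text{otherwise.}\end{cases}$$
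The next lemma keeps prices low for most pairs while using far fewer hubs than cells (see Appendix \ref{app:cells}).

\begin{lemma}\label{lem:cells}
Given integers $A\ge2$ and $I\ge1$, one can sample cells, ultrametrics and a set $Z$ of hubs, in time polynomial in $A$, $I$ and the input size, such that:
\begin{itemize}
\item[(i)] Either $V$ is the only cell and $Z=\emptyset$, or every cell $J$ has a hub in $Z$ and satisfies $|J|\cdot|Z|\le|V|/A$.
\item[(ii)] For all $u,v\in V$ there is an event ``$(u,v)$ is bad'' of probability at most $3/I$ such that
$$\mathbb E\big[\pi(u,v)\mathbf 1_{(u,v)\text{ is not bad}}\big]=O(I\mu^2)\,d(u,v)^2,\qquad\mu=\min\{\log2|V|,\ I\log A\}.$$
\end{itemize}
\end{lemma}

We use the parameters
$$D=2T+\ell+1,\qquad A=\lceil3D(D+2)\theta\rceil,\qquad I=\lceil144T\theta\rceil,\qquad s_0=\lfloor s/6\rfloor .$$

\subsection{Linear Optimization Framework}

A \emph{configuration} of a cell $J$ specifies, for each $v\in J$:
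\begin{itemize}
\item a list of nonzero profiles with sum $a(v)$, describing the clusters hosted at $v$;
\item integer vectors $0\le\out(v)\le b(v)$ and $0\le\inn(v)\le a(v)$, describing the points sent to and received from the hub.
\end{itemize}
We require that $b-\out$ and $a-\inn$ have the same sum over $J$. The cost of a configuration is the minimum cost of transporting $b-\out$ to $a-\inn$, type by type at unit cost $\rho^2$, plus
$$\sum_{v\in J}d(v,h(J))^2\,\|\out(v)+\inn(v)\|_1 .$$
Its \emph{signature} $\sigma$ consists of $D$ integers: the totals $\out(\sigma)$ and $\inn(\sigma)$ over $J$, the number $k(\sigma)$ of clusters, and the number $\Lambda_g(\sigma)$ of seats of each group. We consider only signatures with entries at most $n$. Dynamic programming finds a cheapest configuration for each attainable signature, and we denote its cost by $c_{J\sigma}$.

With variables $x_{J\sigma}\ge0$ and $f_{hh'}\in\mathbb R^T_{\ge0}$, we solve
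\begin{align}
\textbf{min}\quad&\sum_{J,\sigma}c_{J\sigma}x_{J\sigma}+\sum_{h,h'\in Z}d(h,h')^2\|f_{hh'}\|_1\label{lp:obj}\\
\textbf{s.t.}\quad&\sum_\sigma x_{J\sigma}=1&&\forall J\label{lp:one}\\
&\sum_{h'\in Z}f_{hh'}=\sum_{J:h(J)=h}\sum_\sigma\out(\sigma)x_{J\sigma}&&\forall h\in Z\label{lp:out}\\
&\sum_{h'\in Z}f_{h'h}=\sum_{J:h(J)=h}\sum_\sigma\inn(\sigma)x_{J\sigma}&&\forall h\in Z\label{lp:in}\\
&\sum_{J,\sigma}k(\sigma)x_{J\sigma}\le K+s_0\label{lp:count}\\
&\sum_{J,\sigma}\Lambda_g(\sigma)x_{J\sigma}\ge\beta_g-s_0&&\forall g\in\mathcal G.\label{lp:seats}
\end{align}
Constraint \eqref{lp:one} picks a mixture of configurations for each cell. Constraints \eqref{lp:out} and \eqref{lp:in} balance the traffic at the hubs, and \eqref{lp:count} and \eqref{lp:seats} count clusters and seats. If $Z=\emptyset$, we set $\out=\inn=0$ and take the cheapest single configuration satisfying \eqref{lp:count} and \eqref{lp:seats}.

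Since there are few hubs, an extreme point mixes configurations in only a few cells. These can be rounded at the loss of a few seats. Algorithm \ref{alg} lists the steps.

\begin{algorithm}[ht]
\caption{Fair $k$-means with a shortfall of at most $s$ seats}\label{alg}
\begin{algorithmic}[1]
\STATE Compute the locations $V$, and sample cells and hubs by Lemma \ref{lem:cells}.
\STATE Compute a cheapest configuration for every cell and signature.
\STATE Find an optimal extreme point of \eqref{lp:obj}--\eqref{lp:seats}, or the best single configuration if $Z=\emptyset$. Report failure if there is none.
\STATE Round the mixed cells, and assign points by solving a transportation problem.
\STATE Split or merge clusters to obtain exactly $K$.
\end{algorithmic}
\end{algorithm}

\section{Conclusion}

For a fixed number $\ell\ge3$ of groups, the best polynomial-time ratio for fair $k$-means with a shortfall of $\eps K$ seats lies between $\Omega(1/\eps)$ and $O(\eps^{-1}\log^2K)$, for $\eps$ as in Theorem \ref{thm:hard} and unless $\mathrm{NP}\subseteq\mathrm{BPP}$. For constant $\eps$ the best ratio is a constant, but our bounds $\Omega(\eps^{-1})$ and $O(\eps^{-3}\log^2(2/\eps))$ on it do not match. The lower bound uses overlapping groups and high dimension, so better ratios may be possible for a few disjoint groups with $\alpha>1/2$. Our results are theoretical: the dynamic program has a large exponent, and we have not implemented it.

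\appendix

\section{Proof of Theorem \ref{thm:hard}}\label{app:hard}

An instance of three-dimensional matching consists of disjoint sets $U_1,U_2,U_3$ of $N$ elements each and a set of triples $\mathcal T\subseteq U_1\times U_2\times U_3$. By Petrank \cite{Petrank}, there are constants $B$ and $\gamma\in(0,1)$ for which the following is NP-hard. Given an instance in which each element lies in at most $B$ triples, distinguish the case that $N$ disjoint triples exist from the case that every family of disjoint triples has size at most $(1-\gamma)N$.

We may assume that $N$ is large and that each element lies in some triple. Call the elements of $U_1\cup U_2$ \emph{sources} and those of $U_3$ \emph{sinks}. Put $c=\gamma/(100qB)$. The positive integers $L$ and $M$ are chosen at the end.

\paragraph{Sites.}
Consider the bipartite incidence graph whose nodes are the elements and the triples. Give each node $w$ its own coordinate, with unit vector $\mathbf e_w$. For each edge $(u,\tau)$, where the element $u$ lies in the triple $\tau$, create the \emph{sites}
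$$(2L-j)\mathbf e_u+j\mathbf e_\tau,\qquad j=0,\dots,2L.$$
The site $2L\mathbf e_w$ is shared by all edges at $w$. Sites with $j\le L$ belong to the \emph{region} of $u$, and the others to the region of $\tau$. We put one center at each site, so $K=3N+(6L-2)|\mathcal T|$ and
\begin{equation}\label{eq:K}
6LN\le K\le7BLN.
\end{equation}
Coordinate $w$ is at least $L$ on the region of $w$, and is zero on the region of any other node not adjacent to $w$. Hence the regions of distinct nonadjacent nodes are at distance at least $L$.

\paragraph{Points and groups.}
Each point has a color in $\{1,\dots,q\}$. Its \emph{sign} is $+1$ for color $p+1$, $-1$ for color $1$, and $0$ otherwise. A \emph{block} consists of one point of each color. We place:
\begin{itemize}
\item $2M$ blocks at every site;
\item $M$ extra positive points at $2L\mathbf e_u$, for each source $u$;
\item $2M$ extra blocks, each without its positive point, at $2L\mathbf e_u$, for each sink $u$.
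\end{itemize}
The total sign of a region is $M$ for a source, $-2M$ for a sink, and $0$ for a triple. Also $M\le n\le4qMK$.

For $j=1,\dots,q$, the group $X_j$ consists of the colors $j,\dots,j+p-1$ modulo $q$, and has quota $K$. The last group $X_*$ agrees with $X_2$ on the regions of elements and with $X_1$ on the regions of triples. It has quota $K-N$. Write $\Delta_g(C)=|C\cap X_g|-\alpha|C|$. Let $\mathrm{sg}(C)$ be the total sign of $C$, and $\mathrm{sg}'(C)$ the total sign of its points from element regions. Then
\begin{equation}\label{eq:id}
\sum_{j=1}^q\Delta_j=0,\qquad\mathrm{sg}=\Delta_2-\Delta_1,\qquad\mathrm{sg}'=\Delta_*-\Delta_1 .
\end{equation}
The instance is feasible. Use the extra positive points to complete the incomplete blocks, and leave all other points at their sites. Every cluster then has $\Delta_g=0$ for all $g$.

\paragraph{The Yes case.}
Take $N$ disjoint triples. For each of them, route $M$ units from each of its sources to the triple, and $2M$ units from the triple to its sink, along the sites of the corresponding edges. When a site routes some number of units to the next site, assign that many of its own positive points to the next center. Assign all other points to their own sites. Consecutive sites are at squared distance $2$, so the cost is
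$$\Gamma=16NML.$$
Every cluster is nonempty and has equally many points of each color, so $\Delta_1=\dots=\Delta_q=0$. Moreover, $\mathrm{sg}'(C)<0$ only if $C$ is centered in an element region and receives points from a triple region. This happens once per sink. By \eqref{eq:id}, $X_*$ holds $K-N$ seats, and the assignment is fair.

\paragraph{The No case.}
Suppose that at most $(1-\gamma)N$ triples can be disjoint. Consider an $(s,\delta)$-fair clustering with arbitrary centers, where
\begin{equation}\label{eq:small}
s\le cN,\qquad K\delta\le cNM.
\end{equation}
Call a point \emph{far} if it is at distance at least $L/2$ from its center, and \emph{near} otherwise. We claim that more than $cNM$ points are far. Assume otherwise.

The near points of a cluster lie in regions whose nodes are pairwise equal or adjacent. Since the graph is bipartite, we can \emph{attach} each cluster $C_k$ to one edge $(u,\tau)$ whose two regions contain all its near points. We say that the cluster is \emph{at} $u$ and \emph{at} $\tau$. Let $P_k$ and $Q_k$ be the total signs of its near points in the regions of $u$ and $\tau$ respectively. Let $r_k$ be $q\delta$ plus the number of far points in $C_k$.

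Call a cluster \emph{wild} if $\Delta_j<-\delta$ for some $j\in\{1,\dots,q\}$, and \emph{open} if $\Delta_*<-\delta$. At most $qs$ clusters are wild, and at most $N+s$ are open. In a cluster that is not wild, $\Delta_1,\dots,\Delta_q$ all lie in $[-\delta,(q-1)\delta]$. Thus \eqref{eq:id} gives
\begin{align}
|P_k+Q_k|&\le r_k&&\text{if $C_k$ is not wild,}\label{eq:bal}\\
P_k&\ge-r_k&&\text{if $C_k$ is neither wild nor open.}\label{eq:oneway}
\end{align}

For a node $w$, let $\err(w)$ be the number of far points in its region plus the sum of $r_k$ over the clusters at $w$. Then $\sum_w\err(w)\le(3+2q)cNM$. Call $w$ \emph{spoiled} if there is a wild cluster at $w$ or $\err(w)\ge M/10$. As $q\ge2$, the number $S$ of spoiled nodes satisfies
$$S\le2qs+10(3+2q)cN\le37qcN.$$

Let $\phi(u,\tau)$ be the sum of $P_k$ over the clusters attached to $(u,\tau)$. Every near point in the region of $w$ belongs to a cluster at $w$. Comparing with the total signs of the regions, we obtain the following from \eqref{eq:bal} and \eqref{eq:oneway}.
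\begin{itemize}
\item[(a)] An unspoiled triple $\tau$ has $|\sum_{u\in\tau}\phi(u,\tau)|<0.1M$.
\item[(b)] If $u$ is an unspoiled source with no open cluster, then the sum of $\phi(u,\tau)$ over any set of triples containing $u$ is less than $1.1M$.
\item[(c)] An unspoiled sink $u$ has an open cluster. If it has only one, attached to $(u,\tau)$, then $\phi(u,\tau)<-1.9M$.
\end{itemize}

Set aside one open cluster at each unspoiled sink. At most $S+s$ open clusters remain. Call a node \emph{dirty} if it is spoiled or is the element at which one of these remaining clusters lies. There are at most $2S+s\le75qcN$ dirty nodes. Call a sink \emph{good} if no triple containing it, and no element of such a triple, is dirty. Each dirty node disqualifies at most $B$ sinks, so at least $N-75qBcN>(1-\gamma)N$ sinks are good.

Each good sink has exactly one open cluster. Select the triple $\tau$ of that cluster, and let $u_1,u_2$ be its sources. By (a) and (c), $\phi(u_1,\tau)+\phi(u_2,\tau)>1.8M$. By (b), each of the two terms then exceeds $0.7M$. By (b) again, no source lies in two selected triples. We have found more than $(1-\gamma)N$ disjoint triples, a contradiction.

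This proves the claim, so the cost exceeds $cNML^2/4=(cL/64)\Gamma$.

\paragraph{Parameters.}
Let $c_0=c^2/(1088B^2)$. If $\eps\le c_0$ is constant, take $L=\lfloor c/(7B\eps)\rfloor$. Then $\eps K\le cN$ by \eqref{eq:K}, and $L\ge c/(14B\eps)$.

If $\eps=K^{-a}$, take $L=\lfloor(cN)^{1/(1-a)}/(7BN)\rfloor$, which is positive for large $N$. Then \eqref{eq:K} gives $3cN/(7B)\le\eps K\le cN$, and hence $L\ge K/(7BN)\ge3c/(49B^2\eps)$.

In both cases $cL/64\ge c_0/\eps$. Finally, take $M=\lceil(4qK^2/c)^{1/\eta}\rceil$, so that
$$Kn^{1-\eta}\le4qK^2M^{1-\eta}\le cM.$$
Thus \eqref{eq:small} holds for $s=\eps K$ and $\delta=n^{1-\eta}$, and the instance has size polynomial in $N$.\qed

\section{Proof of Theorem \ref{thm:feas}}\label{app:feas}

\paragraph{The case $\alpha=p/q\le1/2$.}
Membership in NP is clear. We reduce from 3-Partition with distinct numbers, which is strongly NP-complete \cite{HWW}. Given distinct positive integers $a_1,\dots,a_{3N}$ with sum $NB$, it asks whether they can be split into $N$ triples of sum $B$. Put $r=\lfloor1/\alpha\rfloor\ge2$ and $K=3N$, and create:
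\begin{itemize}
\item for each $i$, an \emph{item} group with $pa_i$ points and quota $1$;
\item $N$ \emph{bin} groups, each with $pB$ points and quota $3$;
\item $r-2$ \emph{filler} groups, each with $pNB$ points and quota $K$;
\item a last group with $(q-rp)NB$ points and quota $0$, omitted if empty.
\end{itemize}
Thus $n=qNB$. Given a 3-partition, form a cluster of size $qa_i$ for each $i$. It contains item group $i$, $pa_i$ points from its bin and from each filler, and $(q-rp)a_i$ points from the last group. This clustering is fair.

Conversely, take a fair clustering. The quotas sum to $rK$ and each cluster provides at most $r$ seats. So every cluster provides exactly $r$ seats and every quota is met exactly. In each cluster the fillers hold $r-2$ seats, and items or bins hold the other two. Items and bins have only $2\alpha n$ points in total. Hence each cluster $C$ contains exactly $\alpha|C|$ points from each of these two groups, and no other item or bin points.

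Each item group therefore lies entirely in one cluster. Two items cannot share a cluster, as their sizes differ. So each of the $3N$ clusters pairs an item $i$ with $pa_i$ points of a bin, and each bin is paired with three items of sum $B$.

\paragraph{The case $\alpha>1/2$.}
Each cluster provides at most one seat. We reject unless $\sum_g\beta_g\le K$ and $\beta_g\le|X_g|$ for all $g$. If $\sum_g\beta_g<K$, the instance is feasible: meet the quotas with singletons, and split the other points among the remaining clusters.

If $\sum_g\beta_g=K$, every cluster must provide a seat to a group with positive quota. A cluster with $j\ge1$ points of that group has room for $\lfloor j(1-\alpha)/\alpha\rfloor$ other points. For each $g$ with $\beta_g>0$, compute by dynamic programming the largest total room over all ways of writing $|X_g|$ as a sum of $\beta_g$ positive integers. Room is nondecreasing in $j$, so the instance is feasible exactly when these maxima add up to at least the number of points in groups of quota zero.\qed

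\section{Proof of Lemma \ref{lem:cells}}\label{app:cells}

By \cite{FRT}, for any metric $d$ on $N$ points one can sample in polynomial time an ultrametric $\rho\ge d$ with $\mathbb E\rho(u,v)=O(\log2N)\,d(u,v)$ for all $u,v$. We apply this within each cell. Let $\lambda$ be a sufficiently large constant multiple of $\mu$, and put $t=\lambda I$.

If $|V|<A^{I+1}$, take a single cell and no hubs. Otherwise we use the following construction, and in this case $\mu=I\log A$.

\paragraph{Cells.}
For $1\le i\le I+1$, let $r_i(v)$ be the smallest radius of a closed ball around $v$ that contains at least $A^i$ locations. This is positive, nondecreasing in $i$, and $1$-Lipschitz in $v$.

Choose independently and uniformly an index $i\in\{1,\dots,I\}$, a number $\xi\in[1/6,1/3]$, and an ordering of $V$. The \emph{leader} of $v$ is the first $z$ in the ordering with $d(v,z)\le\xi r_i(v)$. Locations with the same leader form a cell. If $z$ leads $v$, then $r_i(z)\ge\frac23r_i(v)>d(v,z)$. So each cell has fewer than $A^i$ locations.

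We claim that, for each fixed $i$,
\begin{equation}\label{eq:cut}
\Pr[u,v\text{ lie in different cells}]\le\lambda\,d(u,v)/r_i(u).
\end{equation}
We may assume $d(u,v)\le r_i(u)/2$, so that $r_i(v)\ge r_i(u)/2$. Let $\xi^-(z)\le\xi^+(z)$ be the two numbers $d(u,z)/r_i(u)$ and $d(v,z)/r_i(v)$. Fewer than $2A^i$ locations have $\xi^-(z)\le1/3$. List them by increasing $\xi^-$. For each of them, the triangle inequality and the Lipschitz property give
$$\xi^+(z)-\xi^-(z)\le\frac{4\,d(u,v)}{3\min\{r_i(u),r_i(v)\}}\le\frac{8\,d(u,v)}{3\,r_i(u)} .$$
If $u$ and $v$ have different leaders, then the first $z$ in the random ordering with $\xi^-(z)\le\xi$ has $\xi<\xi^+(z)$. For the $j$th location on the list, this requires $\xi\in[\xi^-(z),\xi^+(z))$ and that $z$ precede the $j-1$ locations listed before it. The probability of both is at most $16\,d(u,v)/(j\,r_i(u))$. Summing over $j<2A^i$ proves \eqref{eq:cut}.

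\paragraph{Hubs.}
Write $R=r_{i+1}$. Scan the locations by increasing $R$. Add $z$ to $Z$ if its closed ball of radius $R(z)$ shares no location with the corresponding ball of an earlier hub. Then $|Z|\le|V|/A^{i+1}$, which gives (i). Every location $z$ has a hub within distance $2R(z)$. Give each cell such a hub of its leader $z$. For $v$ in that cell we have $d(v,z)\le R(v)/3$ and $R(z)\le\frac43R(v)$, so $d(v,h(v))\le3R(v)$. Since $R$ is $1$-Lipschitz, locations in different cells satisfy
\begin{equation}\label{eq:price}
\pi(u,v)=O\big(r_{i+1}(u)^2+d(u,v)^2\big).
\end{equation}

\paragraph{Bad pairs.}
A pair with $u=v$ has price zero and is never bad. Now let $d=d(u,v)>0$, and abbreviate $r_i=r_i(u)$. Call $(u,v)$ \emph{bad} if $u,v$ share a cell and $\rho(u,v)>td$, or if they lie in different cells and $r_{i+1}>td$.

In both constructions every cell $J$ has $\log2|J|=O(\mu)$. So, given any partition in which $u,v$ share a cell, $\mathbb E\rho(u,v)\le\lambda d$. The pair is then bad with probability at most $\lambda/t=1/I$, and
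$$\mathbb E[\rho(u,v)^2\mathbf 1_{\rho(u,v)\le td}]\le t\lambda d^2=I\lambda^2d^2 .$$

Next consider different cells. For each $i$ with $r_i>td$, they occur with probability at most $1/I$ by \eqref{eq:cut}. At most one index $i$ has $r_i\le td<r_{i+1}$, and it is chosen with probability $1/I$. In total, the pair is bad with probability at most $3/I$.

By \eqref{eq:price}, it remains to bound
$$\frac1I\sum_{i\le I:\ r_{i+1}\le td}r_{i+1}^2\min\{1,\lambda d/r_i\}.$$
Each term with $r_{i+1}\le2r_i$ is at most $2\lambda td^2$. Along the other indices, $r_{i+1}$ at least doubles from one to the next, so their terms sum to at most $\frac43t^2d^2$. The expression is thus at most $2\lambda td^2+\frac43t^2d^2/I=O(I\lambda^2)d^2$. This proves (ii).\qed

\section{Proof of Theorem \ref{thm:alg}}\label{app:alg}

\paragraph{Computing configurations.}
The square of an ultrametric is an ultrametric. Hence $\rho^2$ is the path metric on the leaves $J$ of a rooted binary tree with nonnegative edge lengths. The minimum transport cost on a tree is the sum, over its edges, of the edge length times
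$$\Big\|\sum_{v\text{ below the edge}}\big(b(v)-\out(v)-a(v)+\inn(v)\big)\Big\|_1 .$$
For each subtree, we tabulate the least cost for each value of $\sum_va(v)$ and each partial signature. These are $T+D$ integers between $0$ and $2n$, and they determine the charge on the edge above the subtree.

At a leaf, the attainable combinations of $a(v)$, number of clusters and seats are found by adding one profile at a time, and we try all values of $\out(v)$ and $\inn(v)$. At an inner node, we combine all pairs of entries of the two children. At the root, we keep the entries with zero imbalance. This takes polynomial time.

\paragraph{The program has a cheap solution.}
Take an optimal fair clustering $(C_k^*,c_k^*)$, and host cluster $k$ at $v_k=\nu(c_k^*)$. For $x\in C_k^*$,
$$d(\nu(x),v_k)\le2\|\nu(x)-c_k^*\|\le2\|\nu(x)-x\|+2\|x-c_k^*\| .$$
By \eqref{eq:start}, the supplies $b(\cdot)$ can be transported to the profiles of these $K$ clusters at total squared distance $O(\OPT)$.

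For each type, take an optimal extreme point of this transportation problem. It is integral and has at most $|V|+K\le2K$ positive entries. Call each such entry an \emph{arc}. An arc carries points of one type from a location $u$ to a cluster $k$, and we call it bad if $(u,v_k)$ is bad. There are at most $2TK$ arcs, and they do not depend on the random cells.

Since $s_0+1\ge(s+1)/6$, Markov's inequality bounds the probability of more than $s_0$ bad arcs by
$$\frac{6TK/I}{(s+1)/6}=\frac{36T\theta}{I}\le\frac14 .$$
By Lemma \ref{lem:cells} and Markov's inequality again, with probability at least $3/4$ the points on the other arcs have total price $O(I\mu^2)\OPT$. With probability at least $1/2$ both bounds hold, and we assume from now on that they do.

Remove the points of each bad arc from their cluster, and make them a new cluster at the location they came from. Discard any emptied clusters. There are now at most $K+s_0$ clusters, and each group has lost at most $s_0$ seats. Route each remaining arc inside its cell if its ends share one, and through the hubs otherwise. This gives one configuration per cell, and hub flows, satisfying \eqref{lp:one}--\eqref{lp:seats}. Thus Step 3 finds a solution of value
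$$W=O(I\mu^2)\,\OPT .$$

\paragraph{Few locations are mixed.}
Call a cell, and each of its locations, \emph{mixed} if more than one of its variables $x_{J\sigma}$ is positive. If $Z=\emptyset$, nothing is mixed. Otherwise, apart from nonnegativity, the program has one constraint per cell and $2T|Z|+\ell+1\le D|Z|$ further constraints. An extreme point has no more positive variables than constraints, and each cell needs one. So at most $D|Z|$ cells are mixed. By Lemma \ref{lem:cells}(i), the number $F$ of mixed locations satisfies
\begin{equation}\label{eq:F}
F\le\frac{DK}A\le\frac{s+1}{3(D+2)} .
\end{equation}

\paragraph{Rounding.}
Let $y_v(P)$ be the number of clusters with profile $P$ at $v$, averaged over the configurations with weights $x_{J\sigma}$. Put $\bar a(v)=\sum_Py_v(P)P$. Average the transports inside each cell in the same way. Using \eqref{lp:out} and \eqref{lp:in}, decompose the remaining traffic into paths $u\to h(u)\to h(v)\to v$. We have $d\le\rho$, and $d(u,v)^2$ is at most three times the sum of the squared steps of such a path. We thus obtain a fractional transport from $b$ to $\bar a$ of cost at most $3W$ under the unit costs $d^2$.

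Consider a mixed location $v$. Its total profile, number of clusters and seat counts are $T+1+\ell\le D$ linear functions of $y_v$. Replace $y_v$ by a nonnegative basic solution with the same values of these functions. It has at most $D$ positive entries, and we round them down. This loses at most $D$ seats per group and does not increase the number of clusters. Let $\hat a(v)\le\bar a(v)$ be the resulting total profile. At an unmixed location, $y_v$ is already integral and we put $\hat a(v)=\bar a(v)$.

Now solve the transportation problem that ships all of $b$, delivering exactly $\hat a(v)$ to each unmixed location and at least $\hat a(v)$ to each mixed one. The fractional transport above is feasible, and the supplies and demands are integers. Hence there is an integral solution of cost at most $3W$.

Move the data points accordingly, and form the prescribed clusters with center $v$ at each location $v$. Any surplus at a mixed location forms one more cluster. We obtain $K'\le K+s_0+F$ nonempty clusters, in which each group $g$ holds at least $\beta_g-s_0-DF$ seats. By \eqref{eq:start}, their cost is $\Phi=O(W+\OPT)$.

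\paragraph{Returning to $K$ clusters.}
If $K'<K$, repeatedly split a cluster in two and keep its center for both parts. This is possible since $K\le n$. A group holding a seat in the cluster holds one in at least one part, so no seat count decreases.

If $K'>K$, move every point to its center. The resulting multiset has an unconstrained $K$-clustering of cost at most $2\Phi+2\OPT$. Compute a constant-factor approximation for it, and send each old cluster, whole, to the new center nearest its old center. For the original points this costs $O(\Phi+\OPT)$. The old clusters now fall into at most $K$ classes. Split classes, keeping their centers, until there are exactly $K$, and merge the clusters within each class. At most $2(K'-K)$ old clusters lie in a class with more than one member. So each group loses at most $2(s_0+F)$ further seats.

By \eqref{eq:F}, the total shortfall of each group is at most
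$$3s_0+(D+2)F\le\frac s2+\frac{s+1}3<s+1 .$$
It is an integer, so it is at most $s$. The cost is $O(I\mu^2)\OPT$, where $I=O(\theta)$ and $\mu=O(\min\{\log2K,\theta\log2\theta\})$.\qed

\end{document}
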